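# Approximating Convolution by Derivatives: A Short Proof via Truncated Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit neural representations (INRs) can be differentiated exactly, and INSP-Net (Xu et al., 2022) uses this to filter them without decoding. The method rests on a theorem: on band-limited signals, every convolution is uniformly approximated by a real linear combination of derivatives. The original proof goes through the Stone–Weierstrass theorem, the Hartley transform and a parity argument. We give a proof that needs none of them: cut off the kernel, expand the signal by Taylor's formula, and integrate. The coefficients are truncated moments of the kernel, so they are real by construction, and the error bound is explicit. One smoothing step extends the proof from integrable kernels to all filters with a continuous spectrum. We also correct a quantifier in the original statement and show that the construction applies to sinusoidal networks, which need not be band-limited.

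## 1 Introduction

An implicit neural representation stores a signal as a network that maps coordinates to values. Derivatives of such a signal are available through automatic differentiation, whereas a convolution requires an integral. Xu et al. [1] proposed to replace the integral by a combination of derivatives at one point. Their main theorem (Theorem 2 of [1], formalized in its Appendix B) says that this can be done to any accuracy for band-limited signals.

Their proof works in the frequency domain. After five preparatory lemmas, it turns the spectrum of the kernel into a real function by the Hartley transform and approximates that function by Stone–Weierstrass. It then inverts the transform and checks the parity of each monomial to see that the resulting operator is real. It gives neither the coefficients nor the number of derivatives required.

This note asks: *can the approximating operator simply be written down?* It can. A convolution is a weighted integral of shifts, and Taylor's formula expresses a shift through derivatives. The obstacle is that a kernel may have no finite moments, and cutting off its tail removes this obstacle. The expansion itself is classical (Section 4). We show that, with the cutoff, it proves the whole theorem.

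- We prove the theorem of [1] from a single Taylor estimate, without citing any approximation theorem. For integrable kernels the proof gives the coefficients and an error bound.
- We state exactly in which sense the approximation is uniform, and show that the restrictions cannot be dropped.
- We apply the same operator to sinusoidal networks, which the hypotheses of [1] do not cover in general.

## 2 Preliminaries: Band-Limited Signals and Filters

We write $\hat f(w)=\int_{\mathbb R^m} f(x)e^{-2\pi i w\cdot x}\,dx$ for the Fourier transform and $|\cdot|$ for the Euclidean norm. A real signal $f$ has *bandwidth* at most $B$ if $\hat f$ is integrable and vanishes outside the ball $|w|\le B$. We measure its size by $\|\hat f\|_1$. An integrable kernel $g$ acts by

$$
(g\star f)(x)=\int_{\mathbb R^m} g(y)f(x-y)\,dy. \tag{1}
$$

More generally, a filter with continuous spectrum $\hat g$ acts by multiplying $\hat f$ by $\hat g$. For a polynomial $p$ in $m$ variables, $p(\nabla)$ is the operator obtained by substituting the partial derivatives for the variables.

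The statement printed in [1] asks for one polynomial with error below $\epsilon$ on *all* band-limited signals. Read literally this is false, because rescaling a signal rescales its error. The proof in [1] chooses the polynomial after fixing a compact set containing the spectrum and a constant $C=\|\hat f\|_1$. It therefore establishes uniformity over signals of bounded bandwidth and bounded size. We prove this statement in full.

## 3 Convolution Approximation via Truncated Moments

### 3.1 The Operator

Let $g$ be real and integrable. For a radius $R>0$ and an integer $n\ge1$, define

$$
p_{R,n}(\nabla)=\int_{|y|\le R} g(y)\sum_{k<n}\frac{(-y\cdot\nabla)^k}{k!}\,dy. \tag{2}
$$

This is a differential operator of order less than $n$. The coefficient of $\partial^\alpha$, for a multi-index $\alpha$ of order less than $n$, is the real number

$$
\frac1{\alpha!}\int_{|y|\le R}(-y)^\alpha g(y)\,dy .
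$$

We write $\tau(R)=\int_{|y|>R}|g(y)|\,dy$ for the mass that is discarded.

### 3.2 Theoretical Analysis

**Universal Approximation.** Our main result is the following.

**Theorem 1** (Informal statement). *On signals of bounded bandwidth and size, every real filter with a continuous spectrum is uniformly approximated, to any accuracy, by $p(\nabla)$ for some real polynomial $p$. For an integrable kernel, one may take $p=p_{R,n}$.*

Appendix A gives the formal statement and the proof. For integrable kernels everything follows from the inequality

$$
\|g\star f-p_{R,n}(\nabla)f\|_\infty\le\Big(\tau(R)+\|g\|_1\frac{(2\pi BR)^n}{n!}\Big)\|\hat f\|_1 . \tag{3}
$$

The first term is the cost of the cutoff and the second is the Taylor remainder. Taking $R$ large and then $n$ large makes both small.

The two parameters can also be tied together. Since $n!\ge(n/e)^n$, the choice $R=\sqrt n$ bounds the bracket in (3) by $\tau(\sqrt n)+\|g\|_1(2\pi eB/\sqrt n)^n$, which tends to zero for every $B$. Thus the single sequence $p_{\sqrt n,n}(\nabla)$, which depends only on $g$, approximates $g\star f$ uniformly in $x$ for every band-limited $f$.

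**Sharpness of the Statement.** The restrictions in Theorem 1 are necessary.

**Proposition 2.** *Let $m=1$ and $g(x)=e^{-\pi x^2}$, and let $p$ be any real polynomial. The error $\|g\star f-p(\nabla)f\|_\infty$ is unbounded over signals of any fixed bandwidth $B>0$. Its supremum over band-limited signals with $\|\hat f\|_1\le1$ is at least $1/2$.*

We prove this in Appendix B.

**Comparison with the Spectral Proof.** The argument of [1] can be shortened: approximate $\hat g$ by a complex polynomial in $2\pi iw$ and keep the real parts of its coefficients. That version still cites the Weierstrass theorem for the existence of the polynomial. The citation carries the entire difficulty, since Theorem 1 in turn implies the Weierstrass theorem on balls (Remark B.2). Our proof constructs the polynomial, and its coefficients need no correction to be real.

### 3.3 Building Filters for Implicit Neural Representations

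An INSP-Net applies a fusion network $\Pi$ to the vector of derivatives of its input [1]. A linear $\Pi$ realizes $p(\nabla)$ exactly, so Theorem 1 also gives the network form of the result (Corollary 3 of [1]), with the same quantifiers.

The inputs used in [1] are SIRENs [2]. These are compositions of one or more layers $x\mapsto\sin(Wx+b)$, followed by an affine output map. They need not satisfy the hypotheses of the theorem: $\sin x$ is not integrable, and $\sin(\sin x)$ is not band-limited. Our argument only needs a uniform bound on the Taylor remainder, so it applies to them as well.

**Proposition 3.** *Let $g$ be real and integrable, let $\Phi$ be a SIREN, and let $\epsilon>0$. There are $R$ and $n$ such that $\|g\star\Phi-p_{R,n}(\nabla)\Phi\|_\infty<\epsilon$.*

The proof is in Appendix C.

## 4 Related Work

### 4.1 Convolution on Neural Fields

The theorem is due to Xu et al. [1]. Nsampi et al. [3] filter neural fields through repeated integrals instead. They remark that INSP-Net resembles a Taylor expansion and needs high orders to handle large kernels. Inequality (3) gives a quantitative guarantee along these lines.

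### 4.2 Moment and Gradient Expansions

Expanding a signal under a convolution integral is an old device, found for instance in Eddington's correction formula [4]. It is standard in turbulence modeling. Chester et al. [5] replace a filter by its Taylor series, assuming convergence. Eyink [6] proves convergence of a related expansion for band-limited fields and rapidly decaying kernels. Dong et al. [7] and Long et al. [8] use the moments of discrete filters in the opposite direction, to approximate derivatives. Formula (2) is this classical expansion applied to a truncated kernel.

### 4.3 Polynomial Approximation of Spectra

Ignjatović [9, Proposition 1.2] expands the convolution of two finite-energy band-limited functions on the line in real differential operators built from Legendre polynomials. That approach rests on the completeness of orthogonal polynomials.

Weierstrass proved his approximation theorem by passing to an entire function and truncating its power series [10, 11]. Our proof follows the same plan on the spatial side. Cutting off $g$ makes its spectrum entire, and $p_{R,n}(2\pi iw)$ is a Taylor polynomial of that spectrum.

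## 5 Examples

Both examples are one-dimensional.

**Box Blur.** Let $g=1/(2R)$ on $[-R,R]$ and $g=0$ elsewhere. Then $\tau(R)=0$ and $p_{R,4}(\nabla)f=f+\frac{R^2}{6}f''$. By (3), the error is at most $\frac{(2\pi BR)^4}{24}\|\hat f\|_1$.

**A Kernel without Moments.** Let $g(y)=1/(\pi(1+y^2))$. Its moments of positive order do not exist, so the untruncated expansion is undefined. However, $\tau(R)\le2/(\pi R)$. For $0<\epsilon<1$, take $R=4/(\pi\epsilon)$ and any integer $n\ge\max\{16eB/\epsilon,\ \log_2(2/\epsilon)\}$. Then $(2\pi BR)^n/n!\le2^{-n}$, and (3) bounds the error by $\epsilon\|\hat f\|_1$.

## 6 Conclusion

**Contribution.** The approximation theorem behind INSP-Net follows from Taylor's formula integrated against a truncated kernel. For integrable kernels this gives explicit real coefficients and an error bound, and the construction extends to SIRENs.

**Limitations.** Inequality (3) gives a sufficient order, which we do not claim is optimal. For a non-integrable filter, the operator is built from a smoothed spectrum, and the order depends on the modulus of continuity of $\hat g$. We do not address the numerical stability of high-order derivatives.

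## Appendix A. Proof of Theorem 1

We first fix the classes of signals and filters.

**Assumption A.1** (Signals). For $B>0$, the space $\mathcal S_B$ consists of the real-valued functions

$$
f(x)=\int_{|w|\le B}\hat f(w)e^{2\pi iw\cdot x}\,dw, \tag{4}
$$

where $\hat f$ is integrable and vanishes for $|w|>B$.

**Assumption A.2** (Filters). The spectrum $\hat g:\mathbb R^m\to\mathbb C$ is continuous and satisfies $\hat g(-w)=\overline{\hat g(w)}$. The filter acts on $\mathcal S_B$ by

$$
(g\star f)(x)=\int_{|w|\le B}\hat g(w)\hat f(w)e^{2\pi iw\cdot x}\,dw. \tag{5}
$$

For a real integrable kernel $g$, these conditions hold automatically, and (5) agrees with (1) by Fubini's theorem.

These assumptions include those of [1]. By Fourier inversion, each signal considered there lies in $\mathcal S_B$ once the ball of radius $B$ contains its spectrum. The kernels there are real with continuous spectrum, and so satisfy Assumption A.2. In fact [1] defines the Fourier transform only for integrable functions, so the first half of the proof below already covers its setting. The second half removes integrability.

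**Theorem A.3.** *Let $g$ satisfy Assumption A.2, and let $B,\epsilon>0$. There is a polynomial $p\in\mathbb R[x_1,\dots,x_m]$ such that*

$$
\|g\star f-p(\nabla)f\|_\infty\le\epsilon\|\hat f\|_1\qquad\text{for all }f\in\mathcal S_B .
$$

*If $g$ is integrable, then (3) holds for all $R>0$, $n\ge1$ and $f\in\mathcal S_B$.*

*Proof.* **(Integrable kernels)** Applying $y\cdot\nabla$ to (4) multiplies the integrand by $2\pi i\,w\cdot y$. Hence $|(y\cdot\nabla)^nf|\le(2\pi B|y|)^n\|\hat f\|_1$ everywhere. For $|y|\le R$, Taylor's formula for $t\mapsto f(x-ty)$ on $[0,1]$ therefore gives

$$
f(x-y)=\sum_{k<n}\frac{(-y\cdot\nabla)^kf(x)}{k!}+r(x,y),\qquad |r(x,y)|\le\frac{(2\pi BR)^n}{n!}\|\hat f\|_1 .
$$

Multiply by $g(y)$ and integrate over $|y|\le R$. By (2), the sum becomes $p_{R,n}(\nabla)f(x)$, so

$$
(g\star f)(x)-p_{R,n}(\nabla)f(x)=\int_{|y|>R}g(y)f(x-y)\,dy+\int_{|y|\le R}g(y)\,r(x,y)\,dy. \tag{6}
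$$

Since $|f|\le\|\hat f\|_1$, this proves (3). Choose $R$ and then $n$ so that each term in the bracket of (3) is at most $\epsilon/2$.

**(General filters)** Let $\rho\ge0$ be smooth and even, with integral one and support in $|w|\le\delta\le1$. Put $h=\rho\star(\hat g\,\mathbf 1_{|w|\le B+1})$. This function is smooth, compactly supported and conjugate symmetric, so it is the spectrum of a real Schwartz kernel $\kappa$.

For $|w|\le B$, the value $h(w)$ is an average of values of $\hat g$ within distance $\delta$ of $w$. By uniform continuity, $|h-\hat g|\le\epsilon/2$ on this ball when $\delta$ is small. Then (5) gives $\|g\star f-\kappa\star f\|_\infty\le\frac\epsilon2\|\hat f\|_1$. Apply the integrable case to $\kappa$ with $\epsilon/2$. ∎

To obtain an error strictly below $\epsilon$ on all $f\in\mathcal S_B$ with $\|\hat f\|_1\le C$, as in [1], apply the theorem with $\epsilon/(2C)$.

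## Appendix B. Proof of Proposition 2

This appendix is not used in the proof of Theorem 1. We begin by computing the worst-case error.

**Lemma B.1.** *Let $g$ satisfy Assumption A.2, let $p$ be a real polynomial, and put $E(w)=\hat g(w)-p(2\pi iw)$. The supremum of $\|g\star f-p(\nabla)f\|_\infty$ over Schwartz functions $f\in\mathcal S_B$ with $\|\hat f\|_1\le1$ equals $\max_{|w|\le B}|E(w)|$.*

*Proof.* The error at $x$ is $\int E(w)\hat f(w)e^{2\pi iw\cdot x}\,dw$, which gives the upper bound.

For the lower bound, fix $0<|w_0|<B$. With $\rho$ as in Appendix A and $\delta<B-|w_0|$, take

$$
\hat f(w)=\tfrac12\big(\rho(w-w_0)+\rho(w+w_0)\big).
$$

Then $f$ is a Schwartz function in $\mathcal S_B$ and $\|\hat f\|_1=1$. Since $E$ is continuous and conjugate symmetric, the error at $x$ tends to $\operatorname{Re}\big(E(w_0)e^{2\pi iw_0\cdot x}\big)$ as $\delta\to0$. For a suitable $x$ this equals $|E(w_0)|$. Such points $w_0$ are dense in the ball, so the bound follows by continuity. ∎

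*Proof of Proposition 2.* Here $\hat g(w)=e^{-\pi w^2}$, which does not agree with a polynomial on any interval. By Lemma B.1, some $f\in\mathcal S_B$ has nonzero error, and its multiples have arbitrarily large error.

For the second claim, let $B\to\infty$ in Lemma B.1. If $p$ is not constant, then $E$ is unbounded. If $p$ is a constant $c$, then $\sup|E|\ge\max\{|1-c|,|c|\}\ge1/2$. ∎

The test signals above are Schwartz functions with compactly supported spectrum, so they belong to the signal space of [1].

**Remark B.2.** Let $u:\mathbb R^m\to\mathbb R$ be continuous, and put $\hat g=u_{\rm even}+iu_{\rm odd}$. By Theorem A.3 and Lemma B.1, there is a real polynomial $p$ with $|\hat g(w)-p(2\pi iw)|\le\epsilon$ for $|w|\le B$. The real polynomial $\operatorname{Re}p(2\pi iw)+\operatorname{Im}p(2\pi iw)$ is then within $2\epsilon$ of $u$ on that ball. So Theorem A.3 contains the Weierstrass theorem on balls.

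## Appendix C. Proof of Proposition 3

*Proof.* The network $\Phi$ extends to an entire function on $\mathbb C^m$. On the tube $|\operatorname{Im}z|\le2R$, the output of its first layer is bounded, because the weights are real and $|\sin(a+ib)|\le e^{|b|}$. The later layers are continuous, so they map bounded sets to bounded sets. Hence $|\Phi|\le K_R$ on the tube for some constant $K_R$. In particular, $\Phi$ is bounded on $\mathbb R^m$.

Let $x\in\mathbb R^m$ and $|y|\le R$. The entire function $t\mapsto\Phi(x-ty)$ is bounded by $K_R$ on the disc $|t|\le2$. By Cauchy's estimate, its $k$-th Taylor coefficient at $0$ has modulus at most $2^{-k}K_R$. The remainder at $t=1$ after the terms $k<n$ therefore satisfies $|r(x,y)|\le2^{1-n}K_R$.

Identity (6) holds with $\Phi$ in place of $f$, and gives

$$
\|g\star\Phi-p_{R,n}(\nabla)\Phi\|_\infty\le\tau(R)\|\Phi\|_\infty+2^{1-n}K_R\|g\|_1 .
$$

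Choose $R$ and then $n$ so that each term is less than $\epsilon/2$. ∎
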